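# When pointwise critical values calibrate a global test: sharp inequalities for integrated Student statistics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Global tests for mean functions often integrate a pointwise Student statistic, and their null distributions depend on an unknown covariance function. We ask whether the ordinary pointwise critical value is a valid global critical value for every covariance. For Gaussian data, the answer depends on the degrees of freedom $\nu$. An average of arbitrarily correlated Student statistics is dominated by a single one, at every level, if and only if $\nu\ge3$. Their root mean square is dominated at every level $\alpha\le0.01$ when $\nu\ge5$, and at no level when $\nu\le4$. For the $L^p$ norm with $p>1$, the threshold is $\nu>p+2$. The bounds hold in finite samples and are attained. They give two-sample tests whose level is controlled uniformly over unequal covariances, exactly for replicated Gaussian designs and asymptotically for sparse random designs.

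## 1. Introduction

Two mean functions are commonly compared in two ways. A pointwise test divides the estimated difference at time $t$ by its estimated standard error. A global test integrates the square of this ratio over $t$. Zhang and Liang (2014) studied the global statistic for fully observed curves, and Srivastava and Du (2008) studied its analogue for vectors. Sums of unsquared Student statistics go back to O'Brien (1984).

Zhang, Sang and Qin (2023) use the root mean square of the ratio to compare smoothing spline estimates from sparse functional data with unequal covariances. They caution that the pointwise and global tests can disagree at a common level. They also leave open how to control the type I error uniformly over a family of distributions. These two remarks suggest one question:

> Can the exact critical value of the global statistic ever exceed the pointwise critical value?

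If it cannot, a Student table calibrates the global test for all covariances at once, and rejection at every time point forces global rejection.

When the variances are known, the answer follows from Székely and Bakirov (2003). They proved that a nonnegative Gaussian quadratic form of mean one is dominated by $\chi^2_1$ at levels up to about $0.215$. Pointwise studentization takes us outside their theorem, because each time point has its own random denominator. Proschan (1965) compared averages of independent symmetric log-concave variables, whereas our terms are dependent and heavy-tailed. The closest result for dependent ratios is that of Pillai and Meng (2016): if $X,Y$ are independent $N(0,\Sigma)$ vectors, every convex combination of the $X_j/Y_j$ is standard Cauchy. To our knowledge, no sharp covariance-free bound is available for averages of Student statistics or of their squares.

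We prove such bounds and determine exactly which degrees of freedom admit them. With five or more degrees of freedom, the answer to the question is no at all levels up to 1%. With four or fewer, it is yes at every level, even when the curves are random straight lines. For a closely related omnibus statistic, we also cover the 5% level once $\nu\ge11$.

The proof first conditions on the data up to a rotation. This device underlies the exact tests of Läuter (1996) and Langsrud (2005) and the proof of Pillai and Meng (2016). Wei (2026) uses a reduction to spherical caps to study false discovery rates. We then treat the statistic as a potential on the sphere and adapt the rearrangement method of Talenti (1976). The main new step is to keep the deficit that this method usually discards. The deficit satisfies a linear differential inequality, and a Sturm comparison then determines the sign of the difference between the two critical values.

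Section 2 introduces the statistics. Section 3 states the inequalities and their converses. Section 4 applies them to two-sample testing, and Section 5 concludes. Proofs are in the Appendices.

## 2. Model and Test Statistics

### 2.1 Problem Setup

Following Zhang, Sang and Qin (2023), consider
$$Y_{gij}=X_{gi}(T_{gij})+\varepsilon_{gij},\qquad g=1,2,\quad i\le n_g,\quad j\le N_{gi},\tag{2.1}$$
with observation times in $\mathcal T=[0,1]$. Within group $g$, the curves are i.i.d. with mean $\mu_g$, and the errors are i.i.d. with mean zero. Curves, errors, times and counts are mutually independent. The null hypothesis is $H_0:\mu_1=\mu_2$.

For a set of subjects with $M$ observations in total, the spline estimate minimizes
$$\frac1M\sum_{i,j}\{Y_{gij}-f(T_{gij})\}^2+\lambda J(f,f),\qquad J(f,f)=\int_0^1\{f^{(m)}\}^2,\tag{2.2}$$
over the Sobolev space $H^m(\mathcal T)$.

### 2.2 Student Processes

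**Assumption 1.** The random function $\mathbf Z=(Z_0,\dots,Z_\nu):\mathcal T\to\mathbb R^{\nu+1}$ is jointly measurable, and $P\{\mathbf Z(t)=0\}=0$ for every $t$. For every orthogonal matrix $O$, the processes $O\mathbf Z$ and $\mathbf Z$ have the same finite-dimensional distributions.

Under this assumption, we call
$$\tau(t)=\frac{Z_0(t)}{\{\nu^{-1}\sum_{k=1}^\nu Z_k^2(t)\}^{1/2}}$$
a *Student process* with $\nu$ degrees of freedom. Each $\tau(t)$ has the law of a Student variable $\mathsf t_\nu$. We define $x_{\nu,\alpha}$ by $P(|\mathsf t_\nu|>x_{\nu,\alpha})=\alpha$ and write $\|\cdot\|_p$ for the norm of $L^p(\mathcal T)$.

Assumption 1 holds when the $Z_k$ are i.i.d. centered Gaussian processes with positive variances and any correlation function. After a Helmert rotation, this covers the usual one-sample and pooled two-sample pointwise statistics. Step functions cover weighted averages of finitely many Student statistics.

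The assumption also describes the statistic $\hat\kappa$ in Algorithm 1 of Zhang, Sang and Qin (2023). Their bootstrap treats the estimation error and its $B$ replicates as independent copies of a Gaussian process. In that Gaussian model, $\hat\kappa=\|\tau\|_2$ with $\nu=B-1$.

## 3. Theoretical Properties

### 3.1 A Comparison Inequality on the Sphere

Let $\sigma$ be the uniform probability measure on the unit sphere $\mathbb S^\nu$. The angle $r$ between a uniform point $e$ and a fixed point $\theta$ has density $\omega(r)\propto\sin^{\nu-1}r$, and $\sqrt\nu\cot r$ has the law of $\mathsf t_\nu$.

For a function $\psi$, put $f_\theta(e)=\psi(\cot r)$. Writing $c=\cot r$ and $\Delta=\partial_r^2+(\nu-1)c\,\partial_r$, we obtain
$$-\Delta f_\theta=q(c):=(1+c^2)\{(\nu-3)c\,\psi'(c)-(1+c^2)\psi''(c)\}.\tag{3.1}$$
We treat signed values, positive parts and absolute values together. Throughout, $p>1$.

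| Case | $\psi(c)$ | Degrees of freedom | Number of caps $j$ | $\bar\alpha$ |
|---|---|---|---|---|
| S | $c$ | $\nu\ge3$ | 1 | $1/2$ |
| P | $c_+^p$ | $\nu>p+2$ | 1 | $1/2$ |
| A | $\lvert c\rvert^p$ | $\nu>p+2$ | 2 | $1/4$ if $\nu\le5$, and $0.15$ if $\nu\ge6$ |

For $0<\alpha<\bar\alpha$, define $r=r(\alpha)$ by $j\int_0^r\omega=\alpha$, and set
$$c=c(\alpha)=\cot r,\qquad Q_0(\alpha)=\psi(c),\qquad I(\alpha)=j\,\omega(r).$$
The set $C_\theta=\{f_\theta>Q_0(\alpha)\}$ consists of $j$ caps. It has measure $\alpha$ and perimeter $I(\alpha)$, where perimeter is normalized in the same way as $\sigma$. The function $I$ is increasing.

Take $\theta_1,\dots,\theta_L\in\mathbb S^\nu$, no two of them antipodal, and let
$$U=\frac1L\sum_{l=1}^Lf_{\theta_l},\qquad Q(\alpha)=\inf\{y:\sigma(U>y)\le\alpha\},\qquad D(\alpha)=\int_0^\alpha(Q_0-Q).\tag{3.2}$$

**Lemma 3.1.** *Fix a case and $\alpha<\bar\alpha$. If $Q(\alpha)\le Q_0(\alpha)$ for every $U$ in (3.2), then every Student process satisfies*
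$$P\Big\{\int_0^1\psi(\tau(t))\,dt>\psi\big(\sqrt\nu\,c(\alpha)\big)\Big\}\le\alpha .$$

**Lemma 3.2.** *Every subset of $\mathbb S^\nu$ of measure $\alpha<\bar\alpha$ has perimeter at least $I(\alpha)$, provided in case A that it is invariant under $e\mapsto-e$.*

In cases S and P, this is the classical spherical isoperimetric inequality. In case A, we derive it from Viana's (2023) solution of the isoperimetric problem in real projective space. The next lemma is our main tool.

**Lemma 3.3.** *On $(0,\bar\alpha)$, the function $D$ is nonnegative, $D'=Q_0-Q$ is locally Lipschitz, and*
$$I^2D''+\Lambda D\le0\quad\text{almost everywhere}.\tag{3.3}$$
*Here $\Lambda=0$ in case S, and in cases P and A,*
$$\Lambda=p(1+c^2)\{\nu-p-2-(p-1)c^{-2}\}.\tag{3.4}$$
*In case A with $p=2$, (3.3) also holds with the larger coefficient*
$$\Lambda=2\{\nu-5+(\nu-4)c^2\}.\tag{3.5}$$

### 3.2 Sharp Tail Bounds

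In the next three theorems, $\tau$ is any Student process with $\nu$ degrees of freedom. Every bound is an equality when $\mathbf Z(t)$ does not depend on $t$. Thus perfect correlation is least favorable.

**Theorem 3.1.** *If $\nu\ge3$, then for every $x>0$,*
$$P\Big\{\int_0^1\tau(t)\,dt>x\Big\}\le P(\mathsf t_\nu>x).\tag{3.6}$$

**Theorem 3.2.** *If $p>1$ and $\nu>p+2$, there is an $\alpha_0(\nu,p)>0$ such that*
$$P(\|\tau\|_p>x_{\nu,\alpha})\le\alpha\qquad\text{for all }\alpha\le\alpha_0(\nu,p).\tag{3.7}$$
*For $p=2$ and every $\nu\ge5$, one can take $\alpha_0(\nu,2)>0.01$.*

**Theorem 3.3.** *If $p>1$, $\nu>p+2$ and $x\ge\{(p+1)\nu/(\nu-p-2)\}^{1/2}$, then*
$$P(\|\tau_+\|_p>x)\le P(\mathsf t_\nu>x).\tag{3.8}$$

**Remark 3.1.** Put $\|\tau\|_\pm=\max(\|\tau_+\|_2,\|\tau_-\|_2)$. This statistic lies between $2^{-1/2}\|\tau\|_2$ and $\|\tau\|_2$, so it is sensitive to differences of any shape. Since $-\tau$ is also a Student process, Theorem 3.3 gives, for $\nu\ge5$,
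$$P(\|\tau\|_\pm>x_{\nu,\alpha})\le\alpha\qquad\text{whenever }x_{\nu,\alpha}^2\ge3\nu/(\nu-4).$$
The condition holds strictly for $\alpha\le0.05$ and $\nu\ge11$. Indeed, $x_{\nu,0.05}^2$ exceeds $4.74$ for $\nu\le12$, exceeds $4.41$ for $\nu\le18$, and always exceeds $3.84$.

**Remark 3.2.** From the marginal laws alone, Jensen's inequality bounds the critical value of $\|\tau\|_2^2$ by $E(\mathsf t_\nu^2\mid|\mathsf t_\nu|>x_{\nu,\alpha})$. For $\nu=5$ and $\alpha=0.01$, this is about $30$. Theorem 3.2 replaces it by the optimal value, $16.26$.

### 3.3 Necessity of the Thresholds

**Theorem 3.4.** *Fix $x>0$. Let $\mathbf Z(t)=\mathbf G+\epsilon\sqrt3(2t-1)\mathbf G'$, where $\mathbf G,\mathbf G'$ are independent standard normal vectors in $\mathbb R^{\nu+1}$. For all sufficiently small $\epsilon>0$:*

1. *If $\nu\le2$, then $P(\int\tau>x)>P(\mathsf t_\nu>x)$.*
2. *If $p>1$ and $(\nu-p-2)x^2<(p-1)\nu$, then*
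$$P(\|\tau\|_p>x)>P(|\mathsf t_\nu|>x)\quad\text{and}\quad P(\|\tau_+\|_p>x)>P(\mathsf t_\nu>x).$$

When $\nu\le p+2$, the condition in part 2 holds for every $x$. The restrictions on $\nu$ in Theorems 3.1–3.3 are therefore all necessary.

**Remark 3.3.** These results answer the question in the Introduction. Suppose that the global test based on $\|\tau\|_2$ uses its exact null quantile. If $\nu\ge5$ and $\alpha\le0.01$, it rejects whenever all pointwise tests reject. If $\nu\le4$, then at any level the model of Theorem 3.4 has a global critical value strictly above $x_{\nu,\alpha}$. With positive probability, the whole path of $\tau$ lies between the two values. Every pointwise test then rejects, while the global test does not.

## 4. Two-Sample Tests under Unequal Covariances

We return to model (2.1) and use the blocking idea of Ibragimov and Müller (2010). Divide group $g$ into $\nu+1$ blocks of $b_g$ subjects. Fit (2.2) to every block with the same nonrandom $\lambda$, and write $\hat\mu_{gk}$ for the fits. Put
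$$H_k=\hat\mu_{1k}-\hat\mu_{2k},\qquad\hat\tau(t)=\sqrt{\nu+1}\,\bar H(t)/s_H(t),$$
where $\bar H$ and $s_H$ are the sample mean and standard deviation of $H_0,\dots,H_\nu$. Consider two tests:

- **Test I**, for $\nu\ge5$ and $\alpha\le0.01$, rejects if $\|\hat\tau\|_2>x_{\nu,\alpha}$.
- **Test II**, for $\nu\ge11$ and $\alpha\le0.05$, rejects if $\|\hat\tau\|_\pm>x_{\nu,\alpha}$.

Neither requires resampling or an estimate of a covariance surface.

**Corollary 4.1.** *Let the curves and errors be Gaussian, with positive error variances, and let the design be fixed. Suppose that all blocks within a group have the same list of visit schedules. Suppose also that the two groups have the same empirical distribution of observation times, with at least $m$ support points. Then both tests have level $\alpha$ for every pair of covariance functions. If all subjects share one grid, the supremum of the type I error over covariances and error variances equals $\alpha$.*

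For random sparse designs, let $\mathcal P(C_0)$ be the class of null models (2.1) with the following properties. The times in both groups are i.i.d. with one density $\pi$, the counts $N_{gi}\ge1$ are i.i.d. within groups, and
$$C_0^{-1}\le\pi\le C_0,\qquad\operatorname{Var}\varepsilon_g\ge C_0^{-1},\qquad EN_g^4+E\varepsilon_g^4+\sup_tEX_g^4(t)\le C_0 .$$
The class imposes neither Gaussianity nor smoothness.

**Theorem 4.1.** *Fix $\nu$ and $R>x_{\nu,\alpha}$, and clip $\hat\tau$ to $[-R,R]$ before applying either test. Let $\lambda=h^{2m}$, where $0<h\le1$ and $\min(b_1,b_2)h^3\to\infty$. Then*
$$\limsup\ \sup_{P\in\mathcal P(C_0)}P(\text{the test rejects})\le\alpha .$$

The proof uses neither undersmoothing nor weak convergence in $C(\mathcal T)$.

## 5. Concluding Remarks

Averaging correlated Student statistics can raise their critical value. The sign of the spherical Laplacian (3.1) determines when this happens near perfect correlation. Isoperimetry shows that the resulting thresholds on $\nu$ govern all covariance structures.

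The thresholds on $\nu$ and the tail bounds are sharp, but we do not claim that the ranges of levels in Theorems 3.2 and 3.3 are maximal. In particular, we have not proved (3.7) for $p=2$ at the 5% level, where Test II is available instead. Our argument also does not cover the Welch denominator. Finally, the tests of Section 4 protect against the worst covariance, so they can be very conservative when the fitted curves decorrelate quickly.

## Appendices

Appendix A proves the lemmas, and Appendix B proves the tail bounds. Appendix C proves Theorem 3.4. Appendix D proves the results of Section 4.

## Appendix A. Proofs of the Lemmas in Section 3

**Proof of Lemma 3.1.** The hypothesis gives $\sigma\{U>Q_0(\alpha)\}\le\alpha$. By perturbing the $\theta_l$ and applying Fatou's lemma, we extend this bound to configurations containing antipodal pairs.

Let $S_1,S_2,\dots$ be uniform on $\mathcal T$ and let $O$ be Haar distributed, all independent of each other and of $\mathbf Z$. Put $\theta_l=\mathbf Z(S_l)/|\mathbf Z(S_l)|$. The Student statistic of $O\mathbf Z(S_l)$ is $\sqrt\nu$ times the cotangent of the angle between $\theta_l$ and the first row of $O$. That row has law $\sigma$. Conditioning on the $\theta_l$ and using Assumption 1 gives
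$$P\Big\{\frac1L\sum_{l=1}^L\psi\big(\tau(S_l)/\sqrt\nu\big)>Q_0(\alpha)\Big\}\le\alpha .$$
Since $E|\psi(\mathsf t_\nu)|<\infty$, the average converges almost surely to $\int\psi(\tau/\sqrt\nu)$. Fatou's lemma and the homogeneity of $\psi$ finish the proof. ∎

**Proof of Lemma 3.2.** Only case A needs proof. We use two results of Viana (2023).

- *Corollary 1.3.* Among antipodally invariant sets of a given measure, the least perimeter is attained by a set $\{e_1^2+\dots+e_k^2>\cos^2\rho\}$ with $1\le k\le\nu$.
- *Section 2 and Theorem 4.4.* The boundary of a minimizer is stable. For $2\le k\le\nu-1$, stability requires $\tan^2\rho\ge(\nu-k)/(k+1)$, that is, $\cos^2\rho\le(k+1)/(\nu+1)$.

We must show that $k=1$ when $\alpha<\bar\alpha$. The choice $k=\nu$ gives the complement of two caps of total measure $1-\alpha$. Its perimeter exceeds $I(\alpha)$, so it is not a minimizer.

For $2\le k\le\nu-1$, put $a=k/2$ and $b=(\nu+1-k)/2$, and let $V\sim\mathrm{Beta}(a,b)$. A minimizer of this type has measure at least
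$$P_{a,b}=P\Big(V>\frac{a+1/2}{a+b}\Big).$$
It therefore suffices to prove $P_{a,b}\ge\bar\alpha$. Direct integration gives
$$P_{1,b}=\Big(1-\frac3{2b+2}\Big)^b,\qquad P_{a,1}=1-\Big(1-\frac1{2a+2}\Big)^a.$$

For $\nu=4$, the two values are $0.4^{3/2}$ and $1-0.8^{3/2}$, both above $1/4$. For $\nu=5$, we have $P_{1,2}=1/4$ and $P_{2,1}=11/36$. Also $P_{3/2,3/2}\ge1/2-2/(3\pi)>1/4$, because that density is symmetric and bounded by $4/\pi$.

Now let $\nu\ge6$. If $a=1$, then $b\ge5/2$ and
$$P_{1,b}\ge e^{-3b/(2b-1)}\ge e^{-15/8}>0.15.$$
If $b=1$, then $P_{a,1}\ge1-e^{-1/4}>0.15$.

In the remaining cases, $a,b\ge3/2$ and $1/a+1/b\le7/6$. Let $\varrho$ be the density of $V$, let $\bar v=a/(a+b)$ be its mean, and put $\delta=1/\{2(a+b)\}$. The remainder in Stirling's formula is positive and decreasing, so
$$\mathrm B(a,b)\ge\bar v^a(1-\bar v)^b\{2\pi(a+b)/(ab)\}^{1/2}.$$
Consequently,
$$\delta\varrho(\bar v)\le\Big(\frac{1/a+1/b}{8\pi}\Big)^{1/2}<0.216 .$$

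If $a\le b$, then $\varrho$ decreases to the right of $\bar v$. A variable with a log-concave density exceeds its mean with probability at least $1/e$ (Lovász and Vempala, 2007). Hence $P_{a,b}\ge1/e-0.216>0.15$.

If $a>b$, the median of $V$ is at least its mean (Groeneveld and Meeden, 1977). Since $v^a(1-v)^b$ is maximal at $\bar v$, on $[\bar v,\bar v+\delta]$ we have
$$\varrho(v)\le\varrho(\bar v)\frac{1-\bar v}{1-v}\le\frac32\varrho(\bar v).$$
Hence $P_{a,b}\ge1/2-0.324>0.15$. ∎

**Proof of Lemma 3.3.** The function $U$ is continuously differentiable outside a finite set of poles, at each of which it tends to $+\infty$ or $-\infty$. The complement of the poles is connected. The law of $U$ therefore has an interval as its support, and $Q$ is continuous on $(0,1)$.

Write $f_l=f_{\theta_l}$, $C_l=C_{\theta_l}$, and $q_l$ for the function (3.1) centered at $\theta_l$. Each $q_l$ is integrable. In case S, it vanishes for $\nu=3$, and for $\nu\ge4$ it has order $r^{-3}$ at the poles. In cases P and A, it has order $r^{-p-2}$ at the poles and order $|c|^{p-2}$ at the equator. The rest of the proof has three parts.

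**Part 1: A flux identity.** Call a measurable function $\chi:\mathbb S^\nu\to[0,1]$ *admissible* if it equals one near the positive poles and zero near the negative poles. For such $\chi$, define
$$\Phi(\chi)=-I^2(\alpha)Q_0'(\alpha)-\frac1L\sum_l\int q_l(\mathbf 1_{C_l}-\chi)\,d\sigma.\tag{A.1}$$
The first term equals $I|\partial_rf_l|$, the flux of $\nabla f_l$ into $C_l$. Green's formula between concentric caps shows that $\Phi$ does not depend on $\alpha$. The functional $\Phi$ is affine, bounded, and continuous under pointwise convergence.

Suppose $\chi$ is also Lipschitz. Choose $\alpha$ so small that $\chi=1$ on every $C_l$, and apply Green's formula outside $C_l$. This gives
$$\Phi(\chi)=\int\nabla U\cdot\nabla\chi\,d\sigma.$$
There is no boundary term at the equator, because $\nabla f_l$ is continuous there.

For $a<b$, let $\phi_{a,b}=\min\{1,(U-a)_+/(b-a)\}$. This function is admissible and Lipschitz, and
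$$\Phi(\phi_{a,b})=(b-a)\int|\nabla\phi_{a,b}|^2d\sigma\ge0.\tag{A.2}$$
By passing to limits, $\Phi$ is nonnegative at every $\mathbf 1_{\{U>y\}}$ and $\mathbf 1_{\{U\ge y\}}$. Let $\chi_\alpha$ be a convex combination of these two indicators at $y=Q(\alpha)$, chosen to have integral $\alpha$. Then
$$\Phi(\chi_\alpha)\ge0,\qquad\int U\chi_\alpha\,d\sigma=\int_0^\alpha Q.$$

**Part 2: Isoperimetry.** Let $\alpha<\alpha+\delta<\bar\alpha$, $b=Q(\alpha)$ and $a=Q(\alpha+\delta)$, and suppose $a<b$. For $a<y<b$, the set $\{U>y\}$ has measure in $[\alpha,\alpha+\delta]$, and in case A it is antipodally invariant. By Lemma 3.2, its perimeter is at least $I(\alpha)$. Moreover, $\sigma(a<U<b)\le\delta$.

The coarea formula, the Cauchy–Schwarz inequality and (A.2) give
$$I^2(\alpha)\le\Big(\int|\nabla\phi_{a,b}|\,d\sigma\Big)^2\le\delta\int|\nabla\phi_{a,b}|^2d\sigma=\frac{\delta\,\Phi(\phi_{a,b})}{Q(\alpha)-Q(\alpha+\delta)}.$$
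Since $\Phi$ is bounded, $Q$ is locally Lipschitz.

If $Q'(\alpha)<0$, then $\sigma\{U\ge Q(\alpha)\}=\alpha$, so $\phi_{a,b}\to\chi_\alpha$ almost everywhere as $\delta\downarrow0$. Therefore
$$-I^2Q'(\alpha)\le\Phi(\chi_\alpha).\tag{A.3}$$
If $Q'(\alpha)=0$, then (A.3) holds by Part 1.

**Part 3: The deficit.** We have
$$D(\alpha)=\frac1L\sum_l\int f_l(\mathbf 1_{C_l}-\chi_\alpha)\,d\sigma .$$
The function $\mathbf 1_{C_l}-\chi_\alpha$ has integral zero, is nonnegative on $C_l$, and is nonpositive elsewhere. It thus has a nonnegative integral against any function that lies above some constant on $C_l$ and below that constant elsewhere. The function $f_l$ has this property, so $D\ge0$.

We claim that $q_l-\Lambda f_l$ has the same property. Let $u$ be the cotangent of the angle at the point of integration, and keep $c=c(\alpha)$ fixed.

- In case S, the function is $(\nu-3)u(1+u^2)$, which is nondecreasing in $u$.
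- With (3.4), formula (3.1) reads $q(u)=\Lambda(u)\psi(u)$, and $\Lambda(u)$ increases with $|u|$. Hence $\{\Lambda(u)-\Lambda(c)\}\psi(u)$ has the property, with constant $0$.
- With (3.5), the function is $2(\nu-4)u^2(u^2-c^2)-2$. It has the property, with constant $-2$.

It follows from (A.1) that $\Phi(\chi_\alpha)\le-I^2Q_0'-\Lambda D$. Combining this with (A.3) proves (3.3). ∎

## Appendix B. Proofs of Theorems 3.1–3.3

By Lemma 3.1, it suffices in each case to show that $D'\ge0$ at the relevant levels.

**Proof of Theorem 3.1.** In case S, Lemma 3.3 says that $D'$ is nonincreasing on $(0,1/2)$. Since $U$ is odd and $Q$ is continuous, $Q(1/2)=0$. Also $Q_0(\alpha)\to0$ as $\alpha\uparrow1/2$. Hence $D'\ge0$ on $(0,1/2)$. ∎

**Proof of Theorem 3.2.** We work in case A. Let $\alpha_0<\alpha_1\le\bar\alpha$, and suppose $\Lambda\ge0$ on $(0,\alpha_1)$. Then $D$ is concave and nonnegative there, so
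$$D(\alpha)\ge D(\alpha_0)\frac{\alpha_1-\alpha}{\alpha_1-\alpha_0},\qquad\alpha_0\le\alpha\le\alpha_1.$$
Taylor's formula and (3.3) now give
$$0\le D(\alpha_1)\le(\alpha_1-\alpha_0)D'(\alpha_0)+D(\alpha_0)\Big\{1-\int_{\alpha_0}^{\alpha_1}\frac{(\alpha_1-\alpha)^2}{\alpha_1-\alpha_0}\,\frac{\Lambda}{I^2}\,d\alpha\Big\}.$$
Put $\gamma(\alpha)=\Lambda\alpha^2/I^2$ and $\epsilon=\alpha_0/\alpha_1$. We conclude that $D'(\alpha_0)\ge0$ whenever
$$\int_\epsilon^1\gamma(\alpha_1u)\,(u^{-1}-1)^2du\ge1-\epsilon.\tag{B.1}$$
By concavity, $D'\ge0$ then holds on all of $(0,\alpha_0]$. Condition (B.1) does not involve $U$.

To bound $\gamma$, note that $(\sin^\nu r/\cos r)'=(\nu+\tan^2r)\sin^{\nu-1}r$. Integrating, and using that the tangent increases, gives
$$\alpha/I(\alpha)\ge c/(1+\nu c^2).\tag{B.2}$$
With (3.4), it follows that $\liminf_{\alpha\to0}\gamma(\alpha)\ge p(\nu-p-2)/\nu^2>0$. Fix a small $\alpha_1$. The integral in (B.1) diverges as $\epsilon\to0$, which proves the first assertion.

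For $p=2$, use (3.5), which is nonnegative for $\nu\ge5$. Take $\alpha_0=0.01$ and $\alpha_1=\bar\alpha$. With $y=\nu c^2=x_{\nu,\alpha}^2$ and $s=1/\nu$, (B.2) gives
$$\gamma\ge\frac{2y}{(1+y)^2}\{1-5s+(s-4s^2)y\}.\tag{B.3}$$
Write $F(\epsilon)=\int_\epsilon^1(u^{-1}-1)^2du=\epsilon^{-1}+2\log\epsilon-\epsilon$.

*Suppose $\nu\ge6$.* Student critical values decrease with $\nu$. Since $x_{\infty,0.15}>1.43$ and $x_{6,0.01}<3.71$, we have $1\le y\le15$ for $0.01\le\alpha\le0.15$. The right side of (B.3) is concave in $s\in[0,1/6]$. Its endpoint values are
$$\frac{2y}{(1+y)^2}\qquad\text{and}\qquad\frac{y(3+y)}{9(1+y)^2},$$
and both are at least $1/9$ on $[1,15]$. The integral in (B.1) is therefore at least $F(1/15)/9>9.5/9>1$.

*Suppose $\nu=5$.* Now $\alpha_1=1/4$. For $\alpha\le0.05$, we have $y>2.57^2>6.6$, so $\gamma\ge0.08\,y^2/(1+y)^2>0.06$. The integral in (B.1) is at least
$$0.06\{F(0.04)-F(0.2)\}>0.06\times16.9>1.$$

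In both cases (B.1) is strict, so it persists for some $\alpha_0>0.01$. ∎

**Proof of Theorem 3.3.** We work in case P. Put
$$\beta=\frac{p(\nu-p-2)}{p+1},\qquad w=\cos^pr\,\sin^\beta r,$$
and regard $w$ as a function of $\alpha$. Then $I^2w''=w_{rr}-(\nu-1)c\,w_r$, where
$$\frac{w_r}w=\beta c-\frac pc,\qquad\frac{w_{rr}}w=\beta(\beta-1)c^2-(2p+1)\beta-p+\frac{p(p-1)}{c^2}.$$
Adding (3.4) and using the definition of $\beta$ gives the identity
$$I^2w''+\Lambda w=\frac{\nu-1}{p+1}(p-\beta c^2)\,w.\tag{B.4}$$

Let $\alpha_0$ be the level at which $c^2=p/\beta=(p+1)/(\nu-p-2)$. Then $w'(\alpha_0)=0$, and the right side of (B.4) is nonnegative on $[\alpha_0,1/2)$. On that interval, (3.3) gives
$$I^2(D'w-Dw')'\le-D\,(I^2w''+\Lambda w)\le0.$$
As $\alpha\uparrow1/2$, both $w$ and $w'$ tend to zero because $p>1$, while $D$ and $D'$ remain bounded. Thus $D'w-Dw'\ge0$ at $\alpha_0$, which means $D'(\alpha_0)\ge0$.

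On $(0,\alpha_0)$ we have $\Lambda>0$, so $D'$ is nonincreasing there. Hence $D'\ge0$ on $(0,\alpha_0]$. This is the stated range of $x=\sqrt\nu\,c$. ∎

## Appendix C. Proof of Theorem 3.4

Let $\psi$ be any of the three functions in Section 3.1, now with no restriction on $\nu$. Put $c=x/\sqrt\nu$ and $y=\psi(c)$. By (3.1), each hypothesis of the theorem says that $q(c)<0$.

Define $\Psi(z)=\psi\big(z_0/|(z_1,\dots,z_\nu)|\big)$ and $\ell(t)=\sqrt3(2t-1)$. Then $\int\ell=0$ and $\int\ell^2=1$. For independent uniform $e,e'\in\mathbb S^\nu$, let
$$\Psi_\delta(e,e')=\int_0^1\Psi\{e+\delta\ell(t)e'\}\,dt,\qquad\Pi(\delta)=P(\Psi_\delta>y).$$
The integral is almost surely defined in $[-\infty,\infty]$. Indeed, the denominator has no zero when $\nu\ge2$. When $\nu=1$, it has at most one zero, at which the numerator is nonzero.

The set $\{\Psi>y\}\cap\mathbb S^\nu$ consists of one or two caps. Let $I$ be its perimeter, and let $g>0$ be the value of $|\nabla\Psi|$ on its boundary. Fix a thin band around this boundary on which $\Psi$ is smooth.

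The direction of $e+\delta\ell(t)e'$ is uniformly within $O(\delta)$ of $e$. Thus, for small $\delta$, the events $\{\Psi_\delta>y\}$ and $\{\Psi(e)>y\}$ agree outside the band. Inside the band, $\Psi_\delta$ is smooth in $(\delta,e,e')$, and uniformly
$$\Psi_\delta=\Psi(e)+\tfrac12\delta^2\,e'^{\top}\nabla^2\Psi(e)\,e'+O(\delta^3).$$
By the implicit function theorem in the polar angle, the boundary moves outward by $\delta^2e'^\top\nabla^2\Psi(e)e'/(2g)+O(\delta^3)$.

Since $\Psi$ is homogeneous of degree zero, its Euclidean and spherical Laplacians agree on $\mathbb S^\nu$. The average of $e'^\top\nabla^2\Psi(e)e'$ over $e'$ is therefore $-q(c)/(\nu+1)$ on the boundary. Hence
$$\Pi(\delta)=\Pi(0)+A\delta^2+O(\delta^3),\qquad A=\frac{-q(c)\,I}{2(\nu+1)g}>0.$$
Choose $\delta_0>0$ such that $\Pi(\delta)-\Pi(0)\ge A\delta^2/2$ for $\delta\le\delta_0$.

The ratio $\xi=|\mathbf G'|/|\mathbf G|$ is independent of the directions of $\mathbf G$ and $\mathbf G'$. The excess probability in the theorem is thus
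$$E\,\Pi(\epsilon\xi)-\Pi(0)\ge\tfrac12A\epsilon^2E(\xi^2;\,\xi\le\delta_0/\epsilon)-P(\xi>\delta_0/\epsilon).$$
Because $\xi^2\sim F_{\nu+1,\nu+1}$, the last term is $O(\epsilon^{\nu+1})$. For $\nu\ge2$, the first term dominates it. For $\nu=1$, the first term dominates because $E\xi^2=\infty$. ∎

## Appendix D. Proofs for Section 4

**Proof of Corollary 4.1.** The spline fit is linear in the responses. Its expectation depends only on $\mu_g$, $\lambda$ and the empirical distribution of the times. Under $H_0$, the $H_k$ are therefore i.i.d. centered Gaussian processes.

The fit reproduces constants, so its weights at any $t$ sum to one. The errors then make $\operatorname{Var}H_k(t)$ positive. Thus $\hat\tau$ is a Student process, and Theorem 3.2 and Remark 3.1 apply.

On a common grid, take the curves to be standard normal constants and let the error variances tend to zero. Each $H_k$ converges uniformly to a Gaussian constant. Both statistics converge in law to $|\mathsf t_\nu|$, so the rejection probabilities tend to $\alpha$. ∎

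**Proof of Theorem 4.1.** Take an arbitrary sequence of models in $\mathcal P(C_0)$. The constants below depend only on $C_0$ and $m$.

**Part 1: Kernel bounds.** As in Zhang, Sang and Qin (2023), equip $H^m$ with the norm $\|f\|^2=\int f^2\pi+\lambda J(f,f)$. Let $K_t$ be its reproducing kernel, and let $W_\lambda$ be the operator representing $\lambda J$. Then $E(K_T\otimes K_T)+W_\lambda=\mathrm{id}$.

Sobolev's inequality states that
$$\|f\|_\infty^2\lesssim u^{-1}\|f\|_2^2+u^{2m-1}J(f,f),\qquad0<u\le1.\tag{D.1}$$
Taking $u=h$ gives $K_t(t)=\|K_t\|^2\lesssim h^{-1}$. Testing $K_t(t)=\sup_ff(t)^2/\|f\|^2$ with a bump of width $h$ gives $K_t(t)\gtrsim h^{-1}$.

Now apply (D.1) to $K_t$ with $u=\eta h$, where $\eta$ is a small constant. The second term is $O\{\eta^{2m-1}K_t(t)^2\}$ and can be absorbed on the left. Hence $\|K_t\|_2^2\gtrsim h^{-1}$.

**Part 2: Linearization.** Let $\mu$ be the common mean, and put $\mu_\lambda=E\{\mu(T)K_T\}$. This function is the same in both groups. It satisfies $\|\mu_\lambda\|\lesssim1$, so $E\mu_\lambda^4(T)\lesssim h^{-1}$.

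Consider one block with $b$ subjects and $M\ge b$ observations. Define
$$\hat A=\frac1M\sum_{i,j}K_{T_{ij}}\otimes K_{T_{ij}}+W_\lambda,\qquad\Theta_i=\sum_{j\le N_i}\big[\{Y_{ij}-\mu_\lambda(T_{ij})\}K_{T_{ij}}-W_\lambda\mu_\lambda\big].$$
The normal equations read $\hat A(\hat\mu-\mu_\lambda)=M^{-1}\sum_i\Theta_i$. The $\Theta_i$ are i.i.d. and centered. By Part 1 and the moment conditions,
$$E\|\hat A-\mathrm{id}\|_{\mathrm{HS}}^2\lesssim(bh^2)^{-1},\qquad E\|\Theta_i\|^2\lesssim h^{-1},\qquad E\Theta_i^4(t)\lesssim h^{-5}.$$
Conditioning on everything except the errors also gives $E\Theta_i^2(t)\gtrsim h^{-1}$.

The inequality $|f(t)|\le\|K_t\|\|f\|$ now yields
$$\hat\mu(t)-\mu_\lambda(t)=\frac1M\sum_i\Theta_i(t)+O_p\{(bh^3)^{-1/2}(bh)^{-1/2}\}.$$
Here $M/(bEN)\to1$ in probability. After replacing $M$ by $bEN$, the leading term has standard deviation $\gtrsim(bh)^{-1/2}$, so the remainder is negligible. Its fourth-moment Lyapunov ratio is $O\{(bh^3)^{-1}\}$, which tends to zero.

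Fix $t_1,\dots,t_L$, and divide each $H_k(t_l)$ by the standard deviation of its leading term. The functions $\mu_\lambda$ cancel between the groups. By compactness of the set of correlation matrices and the Cramér–Wold device, every subsequence has a further subsequence along which these $\nu+1$ vectors converge to i.i.d. centered Gaussian vectors with unit variances.

**Part 3: Passing to the integral.** Let $x=x_{\nu,\alpha}$. Take $\psi(c)=c^2$ for Test I and $\psi(c)=c_+^2$ for Test II. The relevant tail bound also holds at thresholds slightly below $x$. Apply it, using step functions, to the Gaussian limits in Part 2. For small $\eta>0$, the portmanteau theorem gives
$$\limsup P\Big\{\frac1L\sum_l\psi(\hat\tau(t_l))\ge x^2-\eta\Big\}\le P\{\psi(\mathsf t_\nu)>x^2-2\eta\}.$$
By the reverse Fatou lemma, this remains true for independent uniform $t_1,\dots,t_L$.

For such points, the average of $\min\{\psi(\hat\tau),R^2\}$ differs from its integral by a variable with second moment at most $R^4/L$. Therefore
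$$\limsup P\Big\{\int_0^1\min\{\psi(\hat\tau),R^2\}\,dt>x^2\Big\}\le P\{\psi(\mathsf t_\nu)>x^2-2\eta\}+\frac{R^4}{L\eta^2}.$$
Let $L\to\infty$ and then $\eta\to0$. The bound becomes $\alpha$ for Test I. For Test II it becomes $\alpha/2$, and the same argument for $-\hat\tau$ contributes the other half. The sequence of models was arbitrary, so the conclusion is uniform. ∎

## References

Groeneveld, R. A. and Meeden, G. (1977). The mode, median, and mean inequality. *The American Statistician* **31** 120–121.

Ibragimov, R. and Müller, U. K. (2010). t-statistic based correlation and heterogeneity robust inference. *Journal of Business & Economic Statistics* **28** 453–468.

Langsrud, Ø. (2005). Rotation tests. *Statistics and Computing* **15** 53–60.

Läuter, J. (1996). Exact t and F tests for analyzing studies with multiple endpoints. *Biometrics* **52** 964–970.

Lovász, L. and Vempala, S. (2007). The geometry of logconcave functions and sampling algorithms. *Random Structures & Algorithms* **30** 307–358.

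O'Brien, P. C. (1984). Procedures for comparing samples with multiple endpoints. *Biometrics* **40** 1079–1087.

Pillai, N. S. and Meng, X.-L. (2016). An unexpected encounter with Cauchy and Lévy. *The Annals of Statistics* **44** 2089–2097.

Proschan, F. (1965). Peakedness of distributions of convex combinations. *The Annals of Mathematical Statistics* **36** 1703–1706.

Srivastava, M. S. and Du, M. (2008). A test for the mean vector with fewer observations than the dimension. *Journal of Multivariate Analysis* **99** 386–402.

Székely, G. J. and Bakirov, N. K. (2003). Extremal probabilities for Gaussian quadratic forms. *Probability Theory and Related Fields* **126** 184–202.

Talenti, G. (1976). Elliptic equations and rearrangements. *Annali della Scuola Normale Superiore di Pisa* (4) **3** 697–718.

Viana, C. (2023). Isoperimetry and volume preserving stability in real projective spaces. *Journal of Differential Geometry* **125** 187–205. Numbering as in arXiv:1907.09445.

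Wei, Z. (2026). Uniform FDR consistency of the Benjamini–Hochberg procedure under Gaussian dependence. arXiv:2611.40273.

Zhang, C., Sang, P. and Qin, Y. (2023). Two-sample inference for sparse functional data. arXiv:2312.07727.

Zhang, J.-T. and Liang, X. (2014). One-way ANOVA for functional data via globalizing the pointwise F-test. *Scandinavian Journal of Statistics* **41** 51–71.
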